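\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}

\title{Nonlinear Residual Minimization by Reweighted and Shifted\\ Least Squares: the Exact Outlier Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a solver for weighted {\it nonlinear} least squares problems suffices to solve a system $A(x)=y$ in which $s$ of the $m$ equations are arbitrarily corrupted. The map $A$ need not be smooth and its range need not be convex. We assume that any $s$ equations carry at most a share $\theta$ of the squared Euclidean norm of each difference $A(x)-A(x^*)$, where $x^*$ is the solution sought, and that the solver attains the least squares minimum up to a factor $\kappa\ge1$. We show that the threshold for this problem is
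$$\theta_\kappa=\tfrac12\big(1-\sqrt{1-1/\kappa}\big).$$
For $\theta<\theta_\kappa$ we give a deterministic algorithm that changes both the weights and the data passed to the solver. It converges from every starting point at a linear rate and is stable under dense noise. The rate depends only on $\theta_\kappa-\theta$, polynomially but with a large exponent. For $\theta>\theta_\kappa$, every algorithm with black-box access to $A$ and the solver needs exponentially many calls in the worst case, even if the classical null space property holds. With an exact solver the threshold is $1/2$, the value at which the data cease to determine the solution, whereas no method that only changes the weights can pass $1/4$. Finally we consider independent, identically distributed, symmetric impulsive noise. For an exact solver and sufficiently spread models of small metric entropy, we prove that plain reweighting converges globally for every outlier probability below one.
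\end{abstract}

\section{Introduction}

\subsection{Least squares solvers and outliers}

Let $A$ be a nonlinear map with $m$ components and let $y$ be given data. When some entries of $y$ are grossly wrong, one replaces least squares fitting by
\begin{equation}\label{lp}
\min_x\|A(x)-y\|_p,\qquad 1\le p<2,
\end{equation}
or by the minimization of a trimmed residual. These problems are nonsmooth and nonconvex. For many models, however, there are good solvers for
\begin{equation}\label{ls}
\min_x\sum_{i=1}^m w_i|A_i(x)-z_i|^2 ,
\end{equation}
based on singular value decompositions, polynomial systems or semidefinite programming. It is therefore natural to reduce the robust problem to a short sequence of problems \eqref{ls}.

Sigl \cite{Sigl} studied this reduction for general nonlinear maps, motivated by sparse phase retrieval \cite{EFS} and impulsive noise. Her method is iteratively reweighted least squares (IRLS): one solves \eqref{ls} globally with $z=y$ and computes new weights from the residual. The same scheme, under the name of graduated non-convexity with non-minimal solvers, is widely used in robotics and computer vision \cite{YATC}. The basic question is when such a reduction finds the {\it global} solution.

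For {\it linear} maps the answer is well understood. Under null space properties, IRLS converges globally \cite{DDFG}, and at a linear rate \cite{KMS,PKV22}. A geometric decrease of the smoothing parameter was analyzed in \cite{MGJK}. For {\it nonlinear} maps, the analysis in \cite{Sigl} assumes strong convexity along the iteration or yields stationary points (see also Remark \ref{circle}), and the general theory in \cite{PKV23} concerns stationary points as well. Global convergence was recently proved for the particular nonconvex problem of robust subspace recovery \cite{LLMZ}.

The closest result for arbitrary models that we know is due to Hegde and Baraniuk \cite{HB}. Specialized to our setting, their projection method recovers the solution with an exact solver if any $2s$ equations carry less than $1/121$ of the energy of every difference $A(x)-A(x')$. A reduction in a similar spirit, for robust Boolean classification, appears in \cite{KSTV}.

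\subsection{The contribution of this paper}

We determine how much can be achieved with a least squares solver. Suppose that $x^*$ satisfies all but $s$ equations, and that any $s$ equations carry at most a share $\theta$ of $\|A(x)-A(x^*)\|_2^2$, for every $x$. Suppose that \eqref{ls} can be solved up to a factor $\kappa\ge1$, and let $\theta_\kappa$ be the smaller root of $4\kappa\theta(1-\theta)=1$.

\begin{itemize}
\item If $\theta<\theta_\kappa$, then $O(\log(1/\epsilon))$ calls of the solver reduce the error by a factor $\epsilon$, from any starting point (Theorem \ref{main}). The implied constant depends only on $\theta_\kappa-\theta$. If the spread condition holds at every point and $s$ is proportional to $m$, the same iterates approximate the {\it global} minimum of \eqref{lp} within a constant factor in the limit, for all $y$ and $p$ (Corollary \ref{corlp}).
\item If $\theta>\theta_\kappa$, there are instances on which every randomized black-box algorithm needs $e^{cm}$ calls. For algorithms that keep $z=y$, as IRLS does, this happens already for $\theta>1/(4\kappa)$ (Theorem \ref{lower}).
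\end{itemize}

Since $\theta_1=1/2$, an exact solver reaches the limit of identifiability under this hypothesis, and it tolerates twice the share that any reweighting scheme can. The gain comes from two changes to IRLS. The data are moved {\it away} from the recent fits, and an equation loses weight when its residual is {\it persistent} over the iterations rather than merely large.

These thresholds concern the worst case. For independent symmetric impulses, such as the Bernoulli--Gaussian noise in the experiments of \cite{Sigl}, we show that IRLS with an exact solver converges globally for any outlier probability below one, provided the model is sufficiently spread and has small metric entropy (Theorem \ref{impulse}). For linear models, the success of the Huber estimator under such noise is known \cite{DNS}.

Several ingredients of our algorithm have predecessors. Modified data occur in half-quadratic minimization \cite{GY} and in Bregman iteration \cite{OBGXY}. The potential argument is that of online gradient descent \cite{Z}. Controlling the weight removed from correct equations by the weight removed from outliers is the principle of filtering in robust statistics, where moment matching is also a standard source of lower bounds \cite{DK}. The new element is the pair of inequalities in Lemma \ref{key}, which makes these tools work on an arbitrary set up to the exact threshold.

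All our results count calls of a solver that is assumed to be available. The constants are far too large to predict practical performance, and we report no numerical experiments.

\subsection{Outline of the paper}

Section 2 introduces the setting and the algorithm, which is analyzed in Section 3. Section 4 contains the lower bounds, Section 5 treats impulsive noise, and Section 6 verifies the hypotheses in examples. A probabilistic lemma is proved in the Appendix.

\section{Nonlinear Residual Minimization via Reweighted and Shifted Least Squares}

Throughout, $X$ is an arbitrary set and $A=(A_1,\dots,A_m)$ with $A_i:X\to\R^d$. The scalar case is $d=1$. We write $|\cdot|$ for the Euclidean norm of $\R^d$. For $h\in(\R^d)^m$ and $w\in[0,\infty)^m$ we put
$$\|h\|_p=\Big(\sum_i|h_i|^p\Big)^{1/p},\qquad\|h\|=\|h\|_2,\qquad\|h\|_w^2=\sum_iw_i|h_i|^2 .$$
The vector $h_S$ agrees with $h$ on the index set $S$ and vanishes elsewhere.

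\subsection{Problem Setting}

Fix $y\in(\R^d)^m$ and an integer $1\le s<m$. The residual and the {\it trimmed residual} of $x\in X$ are
$$r(x)=A(x)-y,\qquad \T(x)=\min_{|S|=s}\|r(x)_{S^c}\|.$$
Thus $\T(x^*)=0$ means that $x^*$ violates at most $s$ equations. In general $\T(x^*)$ measures the noise on the remaining ones.

\begin{definition}
The map $A$ fulfills the {\it energy spread condition} ESC$(s,\theta)$ at $x^*\in X$ if every difference $h=A(x)-A(x^*)$, $x\in X$, satisfies
$$\|h_S\|^2\le\theta\|h\|^2\qquad\text{for all }|S|\le s .$$
\end{definition}

For linear maps, related conditions are used in \cite{BJK,DNS}. The analogous inequality $\|h_S\|_1\le\theta'\|h\|_1$ with $\theta'<1/2$ is the null space property \cite{FR}.

\begin{remark}\label{ident}
For $\theta=1/2$ the data need not determine the solution. Take $m=2s$, $A(x)=(x,\dots,x)$ with $x\in\R$, and let $y$ consist of $s$ zeros and $s$ ones. Then $\T(0)=\T(1)=0$.
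\end{remark}

\subsection{Weighted Nonlinear Least Squares Solvers}

\begin{definition}
Let $\kappa\ge1$. A {\it $\kappa$-solver} receives weights $w\in[0,\infty)^m$ and data $z\in(\R^d)^m$. It returns a point $x\in X$ with
\begin{equation}\label{solver}
\|A(x)-z\|_w^2\le\kappa\,\|A(x')-z\|_w^2\qquad\text{for all }x'\in X .
\end{equation}
We set $\theta_\kappa=\frac12(1-\sqrt{1-1/\kappa})$, so that $4\kappa\theta_\kappa(1-\theta_\kappa)=1$.
\end{definition}

Theorems \ref{main} and \ref{impulse} use \eqref{solver} only for $x'=x^*$. Any method whose answers fit at least as well as $x^*$ can therefore serve as a $1$-solver there.

\begin{remark}\label{circle}
Exact inner solutions do not by themselves make the fixed points of IRLS global minimizers. Let $A(x)=(\cos x,\sin x)$ and $y=0$. At a point where both components are equal, the IRLS weights are equal, so this point minimizes the weighted problem globally. Yet it {\it maximizes} $\sum_i(A_i(x)^2+\epsilon^2)^{p/2}$ for $1\le p<2$. Hence the last lemma of \cite[Section 3.1]{Sigl} needs an additional hypothesis. We do not use it.
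\end{remark}

\subsection{The Algorithm}

Given $0\le\theta<\theta_\kappa$, we fix the constants
$$\beta=\frac{\theta_\kappa-\theta}{20},\qquad\tau=\theta+10\beta,\qquad\gamma=1-2\tau,\qquad\eta=\frac{\beta^{16}}4,\qquad N=\lceil\beta^{-20}\rceil .$$
They satisfy
\begin{equation}\label{const}
\beta\le\tfrac1{40},\qquad10\beta\le\tau\le\tfrac12-10\beta,\qquad4\kappa\tau(1-\tau)\le1 .
\end{equation}
Let $\pi(t)=\min\{\max\{t,\beta\},\tau\}$. The algorithm stores a vector $b_i\in\R^d$ and a number $\ell_i\in\R$ for each equation.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1: Reweighted and shifted least squares (one run)}\\[1mm]
\textbf{Input:} $A$, $y$, $s$, $\theta$, a $\kappa$-solver, and $x^0\in X$.\\
If $\T(x^0)=0$, return $x^0$. Otherwise multiply $A$ and $y$ by a common factor so that $\T(x^0)^2=\beta s$. Set $b=r(x^0)$ and $\ell=0$. For $n=1,\dots,N$:
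\begin{enumerate}
\item Put $\pi_i=\pi(\ell_i)$ and $\omega_i=1-\beta(\ell_i-\tau)_+$. Put $a_i=\omega_i$ if $|b_i|\le2/\beta$, and $a_i=0$ otherwise.
\item Obtain $x^n$ from the solver with
$$w_i=a_i\big(\tfrac12-\pi_i\big),\qquad z_i=y_i-\frac{b_i}{1-2\pi_i},$$
and set $u=r(x^n)$.
\item Compute
$$G_i=2(1-\tau)u_i-\Big(1+\frac\gamma{\pi_i}\Big)b_i,\qquad\Delta_i=\Big(\pi_i+\frac\gamma2\Big)\frac{|b_i|^2}{\pi_i^2}-\min\{|u_i|^2,\beta^{-8}\},$$
and update $b_i\leftarrow b_i+\eta a_iG_i$ and $\ell_i\leftarrow\ell_i+\eta a_i\Delta_i$.
\end{enumerate}
\textbf{Output:} a point among $x^0,\dots,x^N$ with the smallest value of $\T$.
\end{minipage}}
\medskip

The factors $\omega_i$ stay in $[0,1]$. Indeed, one step increases $\ell_i$ by at most $2\eta\beta^{-4}\omega_i\le\omega_i/\beta$, and so it decreases $\omega_i$ by at most $\omega_i$.

\begin{remark}
One may read $\pi_i$ as the estimated probability that equation $i$ is an outlier, and $b_i/\pi_i$ as its estimated true residual in that case. In the limit $\tau\to1/2$, the vector $b_i$ is a running mean of the residuals, and $\pi_i$ is driven towards the ratio of $|b_i|^2$ to their mean square. Once $\pi_i$ reaches $\tau$, further evidence reduces $\omega_i$.
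\end{remark}

\section{Theoretical Analysis and Convergence Results}

In this section $A$ fulfills ESC$(s,\theta)$ at $x^*$ with $\theta<\theta_\kappa$. We write $v=r(x^*)$ and $\sigma=\T(x^*)$, and we fix a set $S$ with $|S|=s$ and $\|v_{S^c}\|=\sigma$.

\subsection{Preliminary Results}

We first note that the trimmed residual is an observable substitute for the error, and that the ESC extends to fractional sets.

\begin{lemma}\label{trim}
Let $x\in X$ and $h=A(x)-A(x^*)$. Then
$$\sqrt{1-2\theta}\,\|h\|-\sigma\le\T(x)\le\|h\|+\sigma .$$
If $t\in[0,1]^m$ and $\sum_it_i\le\lambda s$ with $\lambda\ge1$, then $\|h\|_t^2\le\lambda\theta\|h\|^2$.
\end{lemma}
Proof: We have $r(x)=h+v$. Removing $S$ gives the upper bound. If $|S'|=s$, then $h$ keeps at least the share $1-2\theta$ of its energy outside $S\cup S'$, which gives the lower bound. Finally, $t/\lambda$ is a convex combination of indicator vectors of sets with at most $s$ elements. $\blacksquare$\\

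The next lemma concerns a single equation. It is the source of the constant $\theta_\kappa$.

\begin{lemma}\label{key}
Let $0<\pi\le\tau<1/2$, $\gamma=1-2\tau$ and $u,b\in\R^d$. Put $c=-b/(1-2\pi)$ and
\begin{gather*}
Q(\xi)=\big(\tfrac12-\pi\big)\big(|\xi-c|^2-4\tau(1-\tau)|u-c|^2\big),\\
G=2(1-\tau)u-\Big(1+\frac\gamma\pi\Big)b,\qquad\Delta^\circ=\Big(\pi+\frac\gamma2\Big)\frac{|b|^2}{\pi^2}-|u|^2 .
\end{gather*}
Then, for all $\xi\in\R^d$,
\begin{align}
\tau|u|^2+Q(0)&\le-\pi\Delta^\circ-\langle G,b\rangle,\label{in}\\
-(1-\tau)|u-\xi|^2+Q(\xi)&\le(1-\pi)\Delta^\circ+\langle G,\xi-b\rangle.\label{out}
\end{align}
\end{lemma}
Proof: Since $4\tau(1-\tau)=1-\gamma^2$, expanding the squares gives
\begin{gather}
Q(0)=\frac{\gamma^2|b|^2}{2(1-2\pi)}-(1-\gamma^2)\Big(\big(\tfrac12-\pi\big)|u|^2+\langle u,b\rangle\Big),\nonumber\\
Q(\xi)=Q(0)+\big(\tfrac12-\pi\big)|\xi|^2+\langle b,\xi\rangle.\label{Q}
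\end{gather}
Moreover $\pi\Delta^\circ+\langle G,b\rangle=-\pi|u|^2+2(1-\tau)\langle u,b\rangle-\gamma|b|^2/(2\pi)$. Hence the left side of \eqref{in} minus its right side equals
$$-\gamma\Big[(\tau+\pi\gamma)|u|^2-2(1-\tau)\langle u,b\rangle+\Big(\frac1{2\pi}-\frac\gamma{2(1-2\pi)}\Big)|b|^2\Big].$$
From $\pi\le\tau$ we get $\tau+\pi\gamma\ge2\pi(1-\tau)$ and $\gamma/(1-2\pi)\le1\le\tau/\pi$. The bracket is therefore at least $2\pi(1-\tau)|u-b/(2\pi)|^2\ge0$, which proves \eqref{in}. By \eqref{Q}, the left side of \eqref{out} equals
$$\tau|u|^2+Q(0)+\Delta^\circ+\langle G,\xi\rangle-\Big(\pi+\frac\gamma2\Big)\Big|\xi-\frac b\pi\Big|^2 ,$$
so \eqref{out} follows from \eqref{in}. $\blacksquare$\\

We now consider one run, after the rescaling $\T(x^0)^2=\beta s$. For the next two lemmas we assume
\begin{equation}\label{noise}
\sigma\le\beta^5\T(x^0).
\end{equation}
Progress is measured by a functional that involves the unknown solution.

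\begin{definition}
Let $\pi_i^*=1$ for $i\in S$ and $\pi_i^*=\beta$ for $i\notin S$. The auxiliary functional is
$$\J(b,\ell)=\frac12\|b-v_S\|^2+\sum_{i=1}^m\int_0^{\ell_i}\big(\pi(t)-\pi_i^*\big)\,dt .$$
\end{definition}

\begin{lemma}\label{bounds}
Assume \eqref{noise}. Initially $\J\le s/2$, and at all times $\J\ge-s/2-s/\beta$. In a step that starts with $\J\le s/2$ we have
\begin{equation}\label{norms}
\|b\|_a\le3\beta^{-1}\sqrt s,\qquad\|u\|_a\le\beta^{-3}\sqrt s .
\end{equation}
Furthermore, put $\tilde a_i=a_i$ if $|u_i|\le\beta^{-4}$ and $\tilde a_i=0$ otherwise, and let $h=u-v$. Then
\begin{equation}\label{margin}
(\tau-\beta)\sum_{i\notin S}\tilde a_i|h_i|^2-(1-\tau)\sum_{i\in S}a_i|h_i|^2\ge6\beta\|h\|^2 .
\end{equation}
\end{lemma}
Proof: Since $1-2\theta\ge40\beta$, Lemma \ref{trim} gives
$$\|r(x^0)-v_S\|\le\frac{2\T(x^0)}{\sqrt{40\beta}}+\sigma\le\frac{\T(x^0)}{\sqrt\beta}=\sqrt s .$$
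Thus $\J\le s/2$ initially.

The integral in $\J$ is at least $(\tau-\beta)(\ell_i-\tau)_+$ for $i\notin S$, and at least $-\tau-(1-\tau)(\ell_i-\tau)_+$ for $i\in S$. Let $D_0=\sum_{i\notin S}(1-\omega_i)$ and $D_1=\sum_{i\in S}(1-\omega_i)\le s$ be the weights removed from the two groups. Then
$$\J\ge\frac12\|b-v_S\|^2+\frac{(\tau-\beta)D_0-(1-\tau)D_1}\beta-\frac s2 .$$
This proves the lower bound on $\J$. If $\J\le s/2$, it also gives
\begin{equation}\label{inv}
\|b-v_S\|^2\le3s/\beta,\qquad(\tau-\beta)D_0\le(1-\tau)D_1+\beta s .
\end{equation}

Because $a_i=0$ when $|b_i|>2/\beta$, we have $\|b\|_a^2\le3s/\beta+4s/\beta^2$. Together with $\|v\|_a\le\|b\|_a+\|b-v_S\|+\sigma$, this shows that $\|b\|_a$ and $\|v\|_a$ are both at most $3\sqrt s/\beta$. Let $c_i=-b_i/(1-2\pi_i)$. By \eqref{const},
$$10\beta\le\tfrac12-\pi_i\le\tfrac12,\qquad\kappa\le\frac1{20\beta},\qquad\|c\|_a\le\frac{\|b\|_a}{20\beta}.$$
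The solver guarantees $\|u-c\|_w^2\le\kappa\|v-c\|_w^2$, and therefore $\|u-c\|_a\le\|v-c\|_a/(20\beta)$. The triangle inequality completes the proof of \eqref{norms}.

For \eqref{margin}, define $t\in[0,1]^m$ by
$$t_i=\tau(1-\tilde a_i)\quad(i\notin S),\qquad t_i=\tau+(1-\tau)a_i\quad(i\in S).$$
By \eqref{inv}, at most $\beta s$ indices outside $S$ have $|b_i|>2/\beta$. By \eqref{norms}, $\sum_i(a_i-\tilde a_i)\le\beta^8\|u\|_a^2\le\beta s$. Also \eqref{inv} gives $D_0\le s/(\tau-\beta)\le2s/\tau$. Consequently
$$\sum_it_i\le s+\tau D_0-(1-\tau)D_1+2\tau\beta s\le s+\beta D_0+2\beta s\le\Big(1+\frac{3\beta}\tau\Big)s .$$
Lemma \ref{trim} and $\theta\le\tau$ yield $\|h\|_t^2\le(\theta+3\beta)\|h\|^2$. The left side of \eqref{margin} is at least
$$(\tau-\beta)\|h\|^2-\|h\|_t^2\ge(\tau-\theta-4\beta)\|h\|^2=6\beta\|h\|^2 .\quad\blacksquare$$

\begin{lemma}\label{descent}
Assume \eqref{noise}. If a step starts with $\J\le s/2$ and produces a point with $\T(x^n)>\T(x^0)/2$, then it decreases $\J$ by at least $\beta^{18}s/16$.
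\end{lemma}
Proof: Put
$$\Gamma_i=(\pi_i^*-\pi_i)\Delta_i+\langle G_i,(v_S)_i-b_i\rangle .$$
Since $\pi(\cdot)$ is $1$-Lipschitz and $a_i^2\le a_i$, the step changes $\J$ by at most
\begin{equation}\label{step}
-\eta\sum_ia_i\Gamma_i+\frac{\eta^2}2\big(\|G\|_a^2+\|\Delta\|_a^2\big).
\end{equation}
Where $a_i>0$ we have $|G_i|\le2|u_i|+\beta^{-1}|b_i|$ and $|\Delta_i|\le\beta^{-3}|b_i|+\beta^{-4}|u_i|$. So \eqref{norms} gives
$$\|G\|_a^2+\|\Delta\|_a^2\le2\beta^{-14}s .$$

Let $Q_i$ and $\Delta_i^\circ$ be the quantities of Lemma \ref{key} for $\pi_i,u_i,b_i$. The guarantee \eqref{solver} for $x'=x^*$ and the inequality $4\kappa\tau(1-\tau)\le1$ imply
\begin{equation}\label{sumQ}
\sum_ia_iQ_i(v_i)\ge0 .
\end{equation}
Write $U_i=\min\{|u_i|^2,\beta^{-8}\}$, so that $\Delta_i=\Delta_i^\circ+|u_i|^2-U_i$, and let $h=u-v$. For $i\in S$, the inequality $\Delta_i\ge\Delta_i^\circ$ and \eqref{out} give
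$$\Gamma_i\ge Q_i(v_i)-(1-\tau)|h_i|^2 .$$
For $i\notin S$ we use $\Delta_i\ge-U_i$, then \eqref{in}, $\pi_i\le\tau$ and \eqref{Q}:
\begin{align*}
\Gamma_i&\ge-\beta U_i-\pi_i(|u_i|^2-U_i)+\tau|u_i|^2+Q_i(0)\\
&\ge(\tau-\beta)U_i+Q_i(v_i)-\tfrac12|v_i|^2-|b_i||v_i| .
\end{align*}
Here $a_iU_i\ge\tilde a_i|u_i|^2\ge\tilde a_i(|h_i|^2-2|u_i||v_i|-|v_i|^2)$. We multiply the bounds for $\Gamma_i$ by $a_i$ and sum. By \eqref{sumQ}, \eqref{margin} and the Cauchy--Schwarz inequality,
$$\sum_ia_i\Gamma_i\ge6\beta\|h\|^2-\sigma\big(\|u\|_a+\|b\|_a+\sigma\big).$$
Lemma \ref{trim} gives $\|h\|\ge\T(x^0)/2-\sigma$, hence $\|h\|^2\ge\beta s/5$. By \eqref{noise} and \eqref{norms}, the noise term is at most $2\beta^{5/2}s\le\beta^2s/2$. Thus $\sum_ia_i\Gamma_i\ge\beta^2s/2$, and \eqref{step} is at most
$$-\eta\beta^2s/2+\eta^2\beta^{-14}s=-\beta^{18}s/16 .\quad\blacksquare$$

\subsection{Convergence and Error Decay Rates for Algorithm 1}

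Let $\hat x^0\in X$ be arbitrary, and let $\hat x^{j+1}$ be the output of a run started at $\hat x^j$.

\begin{theorem}\label{main}
Let $A$ fulfill ESC$(s,\theta)$ at $x^*$, let a $\kappa$-solver be given, and suppose that $\theta<\theta_\kappa$. Put $\beta=(\theta_\kappa-\theta)/20$. For every $y$ and every $\hat x^0$, the point $\hat x^j$ is computed with at most $j\lceil\beta^{-20}\rceil$ calls of the solver and satisfies
\begin{align*}
\T(\hat x^j)&\le\max\big\{2^{-j}\T(\hat x^0),\ \beta^{-5}\T(x^*)\big\},\\
\|A(\hat x^j)-A(x^*)\|&\le\frac{\T(\hat x^j)+\T(x^*)}{\sqrt{1-2\theta}} .
\end{align*}
In particular, if $x^*$ violates at most $s$ equations, by arbitrary amounts, then $A(\hat x^j)\to A(x^*)$ at a linear rate.
\end{theorem}
Proof: A run never increases $\T$, so it suffices to show that a run with $\T(x^0)>0$ and \eqref{noise} halves it. Suppose it does not. By Lemmas \ref{bounds} and \ref{descent} and induction, $\J$ then decreases by at least $\beta^{18}s/16$ in each of the $N$ steps. The total decrease is at least $\beta^{-2}s/16>2s/\beta$. But Lemma \ref{bounds} allows a decrease of at most $s+s/\beta$, a contradiction. The second estimate is Lemma \ref{trim}. $\blacksquare$\\

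If $X\subset\R^k$ and $A$ satisfies the lower bound in the boundedness and coercivity condition of \cite{Sigl}, the convergence of $A(\hat x^j)$ implies that of $\hat x^j$, at the same rate. We can also return to problem \eqref{lp}, without any sparsity assumption on the residual.

\begin{corollary}\label{corlp}
Let $A$ fulfill ESC$(s,\theta)$ at every point, with $\theta<\theta_\kappa$. There is $C$, depending only on $\theta_\kappa-\theta$, such that for every $y$ and every $1\le p\le2$,
$$\|A(\hat x^j)-y\|_p\le C\Big(\frac ms\Big)^{\frac1p-\frac12}\inf_{x\in X}\|A(x)-y\|_p+C\,2^{-j}m^{\frac1p-\frac12}\,\T(\hat x^0).$$
\end{corollary}
Proof: The iterates do not depend on $x^*$, so Theorem \ref{main} applies with any $x^*\in X$. We have
$$\|r(\hat x^j)\|_p\le\|r(x^*)\|_p+m^{1/p-1/2}\|A(\hat x^j)-A(x^*)\|.$$
Every entry of $r(x^*)$ outside the $s$ largest is at most $s^{-1/p}\|r(x^*)\|_p$ in norm. Hence $\T(x^*)\le s^{1/2-1/p}\|r(x^*)\|_p$. Insert this into Theorem \ref{main} and take the infimum over $x^*$. $\blacksquare$

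\section{Optimality of the Threshold}

A {\it black-box algorithm} may be randomized and adaptive, and it has unlimited computing power. It accesses $A$ only through calls of two kinds: evaluations of $A$ at a point of its choice, and calls of the solver, which return $x$ and $A(x)$. It is {\it purely reweighting} if it always calls the solver with $z=y$.

\begin{theorem}\label{lower}
Let $\kappa\ge1$, $\theta>\theta_\kappa$ and $\theta'>0$. There is $c>0$ such that for infinitely many $m$ there are an integer $s\ge cm$, a finite set $X$, and a random map $A:X\to\R^m$ with a $\kappa$-solver, for which the following holds with $y=0$.
\begin{enumerate}
\item[(i)] $A$ fulfills ESC$(s,\theta)$ at every point. Moreover, all differences $h=A(x)-A(x')$ satisfy $\|h_S\|_1\le\theta'\|h\|_1$ for $|S|\le s$.
\item[(ii)] Exactly one point $x^*$ violates at most $s$ equations.
\item[(iii)] Every black-box algorithm with at most $e^{cm}$ calls outputs $x^*$ with probability at most $e^{-cm}$.
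\end{enumerate}
For purely reweighting algorithms the same is true for every $\theta>1/(4\kappa)$.
\end{theorem}

For $\theta'<1/2$, the point $x^*$ is the unique minimizer of \eqref{lp} with $p=1$. Thus the null space property, which governs the linear theory, does not suffice for any efficient black-box reduction in the nonlinear case. Note also that $\theta_\kappa>1/(4\kappa)$ for every $\kappa$, so shifting the data always enlarges the admissible range.

We will hide $A(x^*)$ behind a fixed set of decoys. Let $P_i$ and $R_i$, $i=1,\dots,m$, be probability distributions on a finite set $V\subset\R$. We call data $z\in\R^m$ {\it masked} if
\begin{equation}\label{mask}
\E_{\xi\sim R_i}(\xi-z_i)^2\le\kappa\,\E_{v\sim P_i}(v-z_i)^2\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{decoy}
Fix $V$ and $p_0,\varphi\in(0,1)$. Suppose that the support of each $P_i$ is contained in that of $R_i$, and that all nonzero point masses of these distributions are at least $p_0$. Let $\mathcal C$ consist of $M=\lceil m^3p_0^{-\lceil\varphi m\rceil}\rceil$ independent samples of $\bigotimes_iR_i$. With probability tending to one as $m\to\infty$, the set $\mathcal C$ has the following property. For all weights $w\ge0$ and all masked $z$, a vector $v\sim\bigotimes_iP_i$ satisfies
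$$\mathbb P\Big(\kappa\|v-z\|_w^2<\min_{\xi\in\mathcal C}\|\xi-z\|_w^2\Big)\le e^{-p_0^2\varphi^2m/2}.$$
\end{lemma}

The proof is given in the Appendix.\\

\noindent Proof of Theorem \ref{lower}: Put $\theta_0=\theta_\kappa$, or $\theta_0=1/(4\kappa)$ in the purely reweighting case. Let $J\ge6$ be a large fixed integer and let $n\to\infty$. We use a first block of $n$ equations and a second block of $J^3n$ equations, so $m=(1+J^3)n$. Set $s=\lfloor(\theta_0+3/J)n\rfloor\le n$.

{\it The distributions.} In the first block, $P_i$ gives mass $\theta_0$ to $2$ and the rest to $0$, and $R_i^0$ is the point mass at $1$. In the second block, $P_i$ gives mass $J^{-4}/2$ to each of $\pm1$ and the rest to $0$, and $R_i^0$ is uniform on $\{\pm J^{-2}\}$. In both blocks
$$R_i=(1-\zeta)R_i^0+\zeta P_i,\qquad\zeta=J^{-7}/4 .$$
It suffices to check \eqref{mask} for $R_i^0$. In the second block the first two moments of $R_i^0$ and $P_i$ agree. In the first block, for $\theta_0=\theta_\kappa$,
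$$\kappa\,\E_{P_i}(v-z_i)^2-(1-z_i)^2=\kappa\big((1-2\theta_0)z_i+2\theta_0\big)^2\ge0 ,$$
so all data are masked. For $\theta_0=1/(4\kappa)$ we have $\kappa\,\E_{P_i}v^2=1$, so $z=0$ is masked.

{\it The decoys.} Each decoy $\xi$ arises from a sample $\xi^0$ of $\bigotimes R_i^0$ by resampling each entry from $P_i$ with probability $\zeta$. By Hoeffding's inequality, each of the following fails with probability at most $e^{-c_Jm}$, where $c_J>0$ depends only on $J$:
\begin{itemize}
\item a given decoy has at most $n/J^4$ resampled entries;
\item the vectors $\xi^0$ of two given decoys differ in at least $J^3n/4$ entries.
\end{itemize}
Choose $\varphi$ so small that $M^2e^{-c_Jm}\to0$. For large $n$ we can then fix a set $\mathcal C$ for which both statements hold for all decoys and pairs, and which has the property in Lemma \ref{decoy}. In particular, $\|\xi-\xi^0\|\le2\sqrt n/J^2$ and $\|\xi-\xi^0\|_1\le2n/J^4$.

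{\it The instance.} Draw $v$ from $\bigotimes P_i$, conditioned on having at most $(\theta_0+1/J)n$ nonzero entries in the first block and at most $2n/J$ in the second. This event has probability at least $1/2$ for large $n$. Let $X$ be the disjoint union of $\mathcal C$ and $\{1,\dots,2^m\}$, and draw $x^*$ uniformly from the latter set, independently of $v$. Define $A(\xi)=\xi$ on $\mathcal C$ and $A(x^*)=v$, and map all other points to one fixed decoy.

The solver returns $x^*$ if $\kappa\|v-z\|_w^2<\min_{\mathcal C}\|\xi-z\|_w^2$. Otherwise it returns the first minimizer in $\mathcal C$. This is a $\kappa$-solver.

{\it Proof of (i) and (ii).} Let $|S|\le s$. If $h$ is the difference of two decoys, then
\begin{align*}
\|h_S\|&\le6J^{-2}\sqrt n,&\|h\|&\ge(J^{-1/2}-4J^{-2})\sqrt n,\\
\|h_S\|_1&\le6J^{-2}n,&\|h\|_1&\ge(J/2-4J^{-4})n .
\end{align*}
Both ratios tend to zero as $J\to\infty$. Now let $h=\xi-v$. This vector is within distance $3\sqrt{n/J}$ of a vector with entries $\pm1$ in the first block and $0$ in the second. Hence
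$$\frac{\|h_S\|}{\|h\|}\le\frac{\sqrt{\theta_0+3/J}+3/\sqrt J}{1-3/\sqrt J}$$
for $J>9$, and the right side tends to $\sqrt{\theta_0}$. Moreover $\|h_S\|_1\le2n$, while the second block gives $\|h\|_1\ge Jn/2$. So (i) holds when $J$ is large. The vector $v$ has at most $s$ nonzero entries and every decoy has more, which is (ii).

{\it Proof of (iii).} Fix the random choices of the algorithm. Run it with the answers it would receive if $x^*$ were never returned and were mapped to the fixed decoy. This produces a list of at most $L$ calls and an output, all independent of $(v,x^*)$. The true run is identical, and does not output $x^*$, unless $x^*$ is returned by one of the listed solver calls or equals one of the listed points. By Lemma \ref{decoy} this has probability at most
$$(L+1)\big(2e^{-p_0^2\varphi^2m/2}+2^{-m}\big).$$
For small $c$, $L\le e^{cm}$ and large $m$, this is at most $e^{-cm}$. $\blacksquare$

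\section{Recovery from Data with Impulsive Noise}

We now suppose that the outliers are random and independent of the model. Then most equations may be corrupted, and no shifts are needed. We use IRLS with a $1$-solver, data $z=y$, and the geometric schedule of \cite{MGJK}. The point $x^{n+1}$ is computed with the weights
\begin{equation}\label{irls}
w_i=W_n(|r_i(x^n)|),\qquad W_n(t)=\min\{1,\epsilon_n/t\},\qquad\epsilon_n=2^{-n}\epsilon_0 ,
\end{equation}
where $W_n(0)=1$. These are the smoothed weights for $p=1$. Let $\mathcal H$ be the set of the nonzero differences $A(x)-A(x^*)$, normalized to unit length. A $\zeta$-net of $\mathcal H$ is a subset within distance $\zeta$ of every element.

\begin{theorem}\label{impulse}
For all $\alpha,\varsigma\in(0,1)$ there are $\zeta>0$ and $m_0$ with the following property. Let $m\ge m_0$ and assume that
\begin{enumerate}
\item[(a)] $A$ fulfills ESC$(s,\alpha/300)$ at $x^*$ for some $s\ge\varsigma m$;
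\item[(b)] $\mathcal H$ has a $\zeta$-net with at most $e^{\zeta^3m}$ elements;
\item[(c)] $y=A(x^*)+e$, where the $e_i$ are independent and identically distributed, $e_i$ and $-e_i$ have the same law, and $\mathbb P(e_i=0)\ge\alpha$.
\end{enumerate}
Then, with probability at least $1-e^{-\zeta^3m}$, for every $x^0\in X$ and every positive $\epsilon_0\ge\|r(x^0)\|$, the iterates \eqref{irls} satisfy
$$\|A(x^n)-A(x^*)\|\le2^{-n}\epsilon_0\sqrt m\qquad\text{for all }n\ge0 .$$
\end{theorem}
Proof: Put $\theta=\alpha/300$. We first show that, with the stated probability, all $h\in\mathcal H$ and $t\ge0$ satisfy
\begin{equation}\label{conc}
\Big|\sum_{|e_i|\le t}|h_i|^2-\mathbb P(|e_1|\le t)\Big|\le2\theta,\qquad\Big|\sum_{|e_i|>t}\frac{\langle e_i,h_i\rangle}{|e_i|}\Big|\le2\zeta\sqrt m .
\end{equation}
Fix a point $h$ of the net. Its $s$ largest entries contribute at most $\theta$ to the first deviation, and the others satisfy $\sum|h_i|^4\le1/s$. We apply Hoeffding's inequality to these others, for the events $|e_i|\le t$ and $|e_i|<t$, with $t$ running through the quantiles of $|e_1|$ at levels $\zeta,2\zeta,\dots$. By monotonicity, the first deviation is at most $\theta+2\zeta$ for all $t$, except with probability $8\zeta^{-1}e^{-2\zeta^2s}$.

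Conditionally on the pairs $\{e_i,-e_i\}$, the second expression is one of at most $m$ sums with independent random signs. They are all at most $\zeta\sqrt m$, except with probability $2me^{-\zeta^2m/2}$. Passing from the net to $\mathcal H$ costs $2\zeta$ and $\zeta\sqrt m$, respectively. A union bound proves \eqref{conc} when $\zeta\le\min\{\theta/4,\varsigma/8\}$ and $m$ is large.

Let $\bar w_n=\E W_n(|e_1|)\in[\alpha,1]$, a nonincreasing sequence. The function $W_n$ is an average of indicators of intervals $[0,t]$, and $tW_n(t)=\int_0^{\epsilon_n}1_{\{t>t'\}}\,dt'$. Integrating \eqref{conc}, we obtain for every difference $h$
\begin{equation}\label{conc2}
\Big|\sum_iW_n(|e_i|)|h_i|^2-\bar w_n\|h\|^2\Big|\le2\theta\|h\|^2,\qquad\Big|\sum_iW_n(|e_i|)\langle e_i,h_i\rangle\Big|\le2\zeta\epsilon_n\sqrt m\,\|h\| .
\end{equation}

Now put $g=A(x^n)-A(x^*)$, $h=A(x^{n+1})-A(x^*)$ and $\chi_n=\|g\|/(\epsilon_n\sqrt m)$. Suppose that $\chi_n\le\sqrt\varsigma/2$. Then $B=\{i:|g_i|>\epsilon_n/2\}$ has at most $s$ elements. Let $V_i=W_n(|e_i|)$ and $O_i=V_i-W_{n+2}(|e_i|)\ge0$. Since $|1/w_i-1/V_i|\le|g_i|/\epsilon_n$, we have
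$$|w_i-V_i|\,|e_i|\le w_i|g_i|\quad\text{for all }i,\qquad\tfrac23V_i\le w_i\le2V_i\quad\text{for }i\notin B .$$
For $i\notin B$, either $|e_i|\le\epsilon_n/2$ and $w_i=V_i=1$, or $|e_i|>\epsilon_n/2$ and $V_i\le2O_i$. In both cases $|w_i-V_i||e_i|\le4O_i|g_i|$.

The solver guarantees $\|h\|_w^2\le2\sum_iw_i\langle e_i,h_i\rangle$. By \eqref{conc2} and the ESC, the left side is at least $\frac23(\bar w_n-3\theta)\|h\|^2\ge\frac12\bar w_n\|h\|^2$. The right side is at most
$$4\zeta\epsilon_n\sqrt m\,\|h\|+8\|g\|_O\|h\|_O+2\|g_B\|\|h_B\|\le\Big(4\zeta\epsilon_n\sqrt m+\big(8(\bar w_n-\bar w_{n+2})+34\theta\big)\|g\|\Big)\|h\| .$$
With $\varrho_n=\log(\bar w_n/\bar w_{n+2})\ge1-\bar w_{n+2}/\bar w_n$, it follows that
$$\chi_{n+1}\le\big(\tfrac12+32\varrho_n\big)\chi_n+16\zeta/\alpha .$$

A single step may expand the error, but the total expansion is bounded, because $\sum_n\varrho_n\le2\log(1/\alpha)$. Any product of $j$ consecutive factors $\frac12+32\varrho_n$ is therefore at most $2^{-j}\alpha^{-128}$. As long as the previous $\chi_n$ are at most $\sqrt\varsigma/2$, we get
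$$\chi_{n+1}\le\alpha^{-128}(\chi_0+32\zeta/\alpha).$$
By \eqref{conc} with $t=0$, we have $\|r(x^0)\|^2\ge\frac\alpha2\|A(x^0)-A(x^*)\|^2$, so $\chi_0\le\sqrt{2/(\alpha m)}$. For small $\zeta$ and large $m$, the last display is thus at most $\sqrt\varsigma/2$, and induction completes the proof. $\blacksquare$

\section{Examples}

\subsection{Simple Example: Rotation Search}

Let $A_i(R)=Rp_i$, where $R$ is a rotation and the $p_i$ are unit vectors. Problem \eqref{ls} is solved exactly by one singular value decomposition, for any weights and data.

In the plane, all entries of a difference have the same norm. The ESC holds with $\theta=s/m$, and Theorem \ref{main} applies for every $s<m/2$. In $\R^3$, $|h_i|^2$ is proportional to $1-\langle p_i,\nu\rangle^2$, where $\nu$ is the unit axis of the relative rotation. The ESC then holds with $\theta=s/(m-\Lambda)$, where $\Lambda<m$ is the largest eigenvalue of $\sum_ip_ip_i^T$. For isotropic directions $\Lambda=m/3$, and every $s<m/3$ is allowed.

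\subsection{High Dimensional Example: Sparse Phase Retrieval}

Let $X$ be the set of $k$-sparse vectors in $\R^D$, where $k\le D/2$. Let $\Phi\in\R^{m\times D}$ have independent standard Gaussian entries, and let $A(x)=|\Phi x|$, entrywise.

\begin{proposition}
For every $\theta>0$ there are $\varsigma,c,C>0$ such that, for $m\ge Ck\log(eD/k)$, the following holds with probability at least $1-e^{-cm}$. At every $x^*\in X$ the map $A$ fulfills ESC$(\lceil\varsigma m\rceil,\theta)$, and for each $0<\zeta<1/2$ the set $\mathcal H$ has a $\zeta$-net with at most $(eD/(k\zeta))^{Ck}$ elements.
\end{proposition}
Proof: Let $s=\lceil\varsigma m\rceil$. With the stated probability and absolute constants $c_0,C_0>0$, all $2k$-sparse unit vectors $f$ satisfy
\begin{gather*}
\|\Phi f\|\le2\sqrt m,\qquad\|(\Phi f)_S\|^2\le C_0s\log(em/s)\quad\text{for }|S|\le s,\\
\|(\Phi f)_S\|\ge c_0\sqrt m\quad\text{for }|S|\ge m/2 .
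\end{gather*}
The upper bounds follow from the Gaussian operator norm estimate and a union bound \cite{FR}. The lower bound is the strong restricted isometry property of \cite{VX}.

Let $h=A(x)-A(x^*)\ne0$. Changing the sign of $x$ if necessary, write $x=x^*+tf$ with $\|f\|=1$ and $t=\|x-x^*\|\le\|x+x^*\|$. We have
$$|h_i|=\min\{|(\Phi(x-x^*))_i|,\ |(\Phi(x+x^*))_i|\},$$
and one of the two terms is the minimum for at least half of the indices. Hence $\|h\|\ge c_0t\sqrt m$, while $\|h_S\|^2\le C_0t^2s\log(em/s)$ for $|S|\le s$. This is the ESC if $\varsigma$ is small.

The vector $h/t=(|\Phi x^*+t\Phi f|-|\Phi x^*|)/t$ is $2\sqrt m$-Lipschitz in $f$ on each support of size $2k$. For fixed $f$, its $i$-th entry is nondecreasing in $t$ by convexity, and is bounded in modulus by $|(\Phi f)_i|$. So the squared norms of successive increments in $t$ sum to at most $16m$, and this curve is covered by $O(\zeta^{-2})$ balls of radius $\zeta\sqrt m$. Combining these covers with nets for $f$, and using $\|h/t\|\ge c_0\sqrt m$, gives the bound on the net. $\blacksquare$\\

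Thus, from $m=O(k\log(eD/k))$ amplitudes, any $\kappa$-solver yields global linear convergence to $\pm x^*$ under a fraction of arbitrary outliers that depends only on $\kappa$. With a $1$-solver, Theorem \ref{impulse} allows symmetric impulses of any fixed probability below one, and the constant in the bound on $m$ then depends on this probability. We do not claim that these solvers can be implemented in polynomial time.

\section{Appendix}

\subsection{Proof of Lemma \ref{decoy}}

Fix $w\ge0$ and masked $z$. Let $q_i(\xi)=w_i(\xi-z_i)^2$ and $q(\xi)=\sum_iq_i(\xi_i)$, and let $q_i^\circ\ge0$ be the minimum of $q_i$ on the support of $R_i$. The function $f_i=\kappa q_i-q_i^\circ$ is nonnegative on the support of $P_i$. By \eqref{mask},
$$\mu_i:=\E_{P_i}f_i\ge\E_{R_i}(q_i-q_i^\circ).$$
Let $I$ index the $K=\lceil\varphi m\rceil$ largest $\mu_i$. Put
$$\mu=\min_{i\in I}\mu_i,\qquad\Sigma=\sum_{i\notin I}\mu_i\le m\mu,\qquad t=\sum_iq_i^\circ+\Sigma+K\mu/2 .$$

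{\it Some decoy has $q\le t$.} A sample $\xi$ of $\bigotimes R_i$ has $q_i(\xi_i)=q_i^\circ$ for all $i\in I$ with probability at least $p_0^K$. Independently, Markov's inequality shows that $\sum_{i\notin I}(q_i(\xi_i)-q_i^\circ)\le\Sigma+K\mu/2$ with probability at least $K/(2m+K)\ge\varphi/3$. (For $\mu=0$ this holds almost surely.) Thus $\mathcal C$ misses the set $\{\xi\in V^m:q(\xi)\le t\}$ with probability at most $e^{-\varphi m^3/3}$.

In the variables $(\xi_i,\xi_i^2)_i\in\R^{2m}$, each such set is cut out by a halfspace. By the Sauer--Shelah lemma there are at most $(|V|^m+1)^{2m+1}=e^{O(m^2)}$ of them. With probability tending to one, $\min_{\mathcal C}q\le t$ therefore holds for all $w$ and all masked $z$ simultaneously.

{\it The hidden vector rarely has $\kappa q<t$.} We have $\kappa q(v)=\sum_iq_i^\circ+\sum_if_i(v_i)$. If $\mu=0$, this is always at least $t$. Otherwise put $Y_i=f_i(v_i)$ for $i\notin I$ and $Y_i=(\mu/\mu_i)f_i(v_i)$ for $i\in I$. These variables are independent and satisfy $0\le Y_i\le f_i(v_i)$. Since $\E Y_i\le\mu$, they are at most $\mu/p_0$. Their sum has mean $\Sigma+K\mu$, so Hoeffding's inequality gives
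$$\mathbb P\big(\kappa q(v)<t\big)\le\mathbb P\Big(\sum_iY_i<\Sigma+K\mu/2\Big)\le e^{-p_0^2K^2/(2m)}\le e^{-p_0^2\varphi^2m/2}.\quad\blacksquare$$

\end{document}
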